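# A Dimension-Free Complexity Dichotomy for Partially Generalized Smooth Optimization with Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual of non-convex distributionally robust optimization (DRO), the curvature in one block of variables is controlled by the gradient in another (Zhang et al., 2025). This paper asks which dependencies of this kind allow an $\epsilon$-stationary point to be found at a cost that depends on the initial value gap but not on the dimension. We bound each diagonal Hessian block by a polynomial in the block gradient norms and assume nothing about mixed derivatives. The answer is decided by a spectral radius $\varrho$ of the exponents.

If $\varrho\le2$, then as $\epsilon\to0$ the query complexity is $\Theta(\epsilon^{-2})$. In this case $\mathcal O(\epsilon^{-4})$ unbiased stochastic gradients also suffice, with variance bounded by any nondecreasing function of the gradient norms. If $\varrho>2$, the gap exceeds a constant and $\epsilon<1$, then no randomized algorithm has any finite dimension-free bound.

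For non-polynomial growth we give a sufficient condition, and show that it is sharp up to an arbitrarily small power of the gradient norm. For a single block with $\|\nabla^2f\|\le\kappa(\|\nabla f\|)$, where $\kappa$ is positive, continuous and nondecreasing, the complexity changes from finite to infinite exactly at the gap $\int_0^\infty s\,ds/\kappa(s)$.

## 1 Introduction

Penalized DRO with loss $\ell$, training distribution $P_0$ and a $\psi$-divergence is usually solved through the dual objective

$$\mathcal L(x,\eta)=\lambda\,\mathbb E_{S\sim P_0}\psi^*\Big(\frac{\ell(x,S)-\eta}{\lambda}\Big)+\eta. \tag{1}$$

Its gradient need not be Lipschitz, even when $\ell$ is Lipschitz and smooth and $\psi^*$ is smooth. Jin et al. (2021) showed that the curvature grows at most linearly with the gradient norm. Zhang et al. (2025) found a finer structure:

$$\text{curvature in }x\ \le\ L_0+L_1|\nabla_\eta\mathcal L|,\qquad \text{curvature in }\eta\ \le\ L_2. \tag{2}$$

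They called it *partially generalized smoothness*. Together with a similar bound on the gradient noise, it gave them short analyses of methods that update $x$ and $\eta$ separately.

Condition (2) has two favorable features. The growth is only linear, and the dependence runs in one direction. The existing analysis does not tell us how much of either is needed. The question matters beyond (1). For example, when the model is a deep network, the natural curvature bounds have high degree and involve many blocks (Section 4).

We therefore ask: **Which patterns of dependence between block curvatures and block gradients make stationary points tractable?**

### 1.1 Our Contributions

All complexities below are dimension-free, and $\Delta$ bounds the initial value gap.

- **A dichotomy for polynomial growth.** If the spectral radius $\varrho$ of the exponents is at most 2, the complexity is $\mathcal O(L\Delta\epsilon^{-2})$ plus a term independent of $\epsilon$. Here $L$ bounds the curvature where the gradient is small. If $\varrho>2$, the complexity is infinite for all large $\Delta$ and all $\epsilon<1$ (Theorems 2 and 4).

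- **A comparison principle for arbitrary monotone growth.** The block gradient norms are bounded by the solution of an explicit ordinary differential equation (ODE), evaluated at time $f(x)-\inf f$ (Theorem 1). If the ODE does not blow up, the problem is tractable. If it does, multiplying the curvature bounds by any positive power of $1+\|\nabla f\|$ makes the problem intractable for large $\Delta$ (Theorem 4).

- **Arbitrary noise growth.** If the ODE does not blow up, clipped block SGD needs $\mathcal O(\epsilon^{-4})$ samples for small $\epsilon$. The variance bound may be any nondecreasing function of the gradient norms (Theorem 3).

- **An exact threshold for one block.** The complexity is finite for $\Delta<\int_0^\infty s\,ds/\kappa(s)$ and, for $\epsilon<1$, infinite above this value. For growth of degree greater than 2 and large $\Delta$, it remains infinite even with a bounded initial gradient (Theorem 5).

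### 1.2 Related Works

**Generalized smoothness.** *One block:* Linear growth was introduced by Zhang et al. (2020) and studied further by Chen et al. (2023). Liang & Luo (2026) give stochastic lower bounds in that setting. Li et al. (2023) analyze non-convex problems with subquadratic growth. For quadratic growth, they prove an exponential lower bound for gradient descent with a constant step size. Tyurin (2025) handles quadratic growth with adaptive steps, and faster growth under an additional bound on the gradients. To our knowledge, neither an impossibility result for all algorithms nor an exact threshold was known.

*Several blocks:* Crawshaw et al. (2022) let the curvature of each coordinate grow linearly with its own partial derivative. Fatemi et al. (2026) use blockwise subquadratic growth. The closest work is Zhang et al. (2025), which treats the single linear dependence (2).

**Origins of the techniques.** The integral $\int s\,ds/\kappa(s)$ is that of the classical Bernstein–Nagumo condition for boundary value problems (Nagumo, 1937). Bounding a gradient by a function of the value is in the spirit of Modica (1985), and our proof uses the penalization of Ekeland (1974). Cycle conditions and monotone paths of bounds appear in small-gain theory (Dashkovskiy et al., 2010). Spectral radii of matrices with independently chosen rows are studied by Blondel & Nesterov (2009). Our lower bounds adapt the zero-chain and the random rotation of Carmon et al. (2020).

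## 2 Preliminaries

Write $x=(x_1,\dots,x_m)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. For a continuously differentiable $f$, let $f^*=\inf f$ and

$$g(x)=g^f(x)=(\|\nabla_1f(x)\|,\dots,\|\nabla_mf(x)\|).$$

Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. A vector in one block is identified with its extension by zeros. A *profile* $\kappa=(\kappa_1,\dots,\kappa_m)$ consists of continuous functions $\kappa_i:[0,\infty)^m\to(0,\infty)$ that are nondecreasing in each argument.

**Definition 1** (Partial $\kappa$-smoothness). *A function $f\in C^1$ is partially $\kappa$-smooth if, for all $i$ and $x$,*

$$\limsup_{v\to0,\ v\in\mathbb R^{d_i}}\frac{\|\nabla_if(x+v)-\nabla_if(x)\|}{\|v\|}\le\kappa_i(g(x)).$$

For $f\in C^2$ this says $\|\nabla^2_{ii}f\|\le\kappa_i(g)$. Suppose $y-x$ lies in block $i$ and $\kappa_i(g)\le\beta$ on the segment $[x,y]$. Then $\nabla_if$ is $\beta$-Lipschitz on that segment, and

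$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac\beta2\|y-x\|^2. \tag{3}$$

**Definition 2** (Complexity). *Consider all partially $\kappa$-smooth $f$ with $f(0)-f^*\le\Delta$. Let $\mathsf Q(\kappa,\Delta,\epsilon)$ be the least $T$ with the following property: for all $d_1,\dots,d_m$, some randomized algorithm makes at most $T$ queries to $(f,\nabla f)$ and, for each such $f$, outputs $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1/2$. If no such $T$ exists, $\mathsf Q=\infty$.*

The algorithm knows the blocks, $\kappa$, $\Delta$ and $\epsilon$.

**Definition 3** (Polynomial profile). *Given $L>0$ and finite nonempty sets $\mathcal A_i\subset[0,\infty)^m$, set*

$$\kappa_i(g)=L\max_{a\in\mathcal A_i}\prod_{j=1}^m\max(1,g_j)^{a_j}.$$

*A selection is an $m\times m$ matrix whose $i$-th row belongs to $\mathcal A_i$. Let $\varrho$ be the largest spectral radius of a selection.*

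Up to constant factors, this covers all polynomials with nonnegative coefficients and positive constant term. We write

$$D_i(u)=\max_{a\in\mathcal A_i}\langle a,u\rangle,\qquad p=\max_i\max_{a\in\mathcal A_i}\|a\|_1.$$

Draw an edge $i\to j$ if some $a\in\mathcal A_i$ has $a_j>0$. A *graph profile* is one in which every exponent vector has at most one nonzero entry. In that case $\varrho$ is the largest geometric mean of the exponents along a directed cycle, and it is zero if there is no cycle.

| Growth of the curvature | $\varrho$ | $\mathsf Q$ finite for all $\Delta,\epsilon$? |
|---|---|---|
| DRO dual, condition (2) | $0$ | yes |
| One block, $\kappa\asymp1+g^a$ | $a$ | iff $a\le2$ |
| $\kappa_1\asymp1+g_2^a,\ \kappa_2\asymp1+g_1^b$ | $\sqrt{ab}$ | iff $ab\le4$ |
| Acyclic dependence of any degree | $0$ | yes |

Table 1: Instances of the dichotomy. In the third row, $(a,b)=(100,1/25)$ is tractable and $(5,1)$ is not.

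## 3 Main Results

### 3.1 A Comparison Principle

A *barrier* on $[0,t_0]$ is a $C^1$ map $G:[0,t_0]\to(0,\infty)^m$ such that

$$G_i(t)\,G_i'(t)\ge\kappa_i(G(t)),\qquad i=1,\dots,m. \tag{4}$$

Let $\Delta^*\in(0,\infty]$ be the supremum of the $t_0$ for which a barrier exists. It measures how long the ODE with equality in (4) can run before blowing up.

**Theorem 1.** *Let $f$ be partially $\kappa$-smooth and bounded below, and let $G$ be a barrier on $[0,t_0]$. Whenever $f(x)-f^*<t_0$,*

$$g(x)\le G\big(f(x)-f^*\big).$$

See Appendix A.1 for the proof. The difficulty is that a short move in one block can sharply increase the gradient in another, and with it the curvature. Sublevel sets also need not be compact. The proof considers a nearly lowest point at which the bound fails and produces a lower one.

For one block, separation of variables gives

$$\Delta^*=\int_0^\infty\frac{s\,ds}{\kappa(s)}. \tag{5}$$

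If each $\kappa_i$ depends only on $g_{i+1},\dots,g_m$, the equations can be integrated one after another. Then $\Delta^*=\infty$, however fast the $\kappa_i$ grow. For (2), the equation of the block $\eta$ recovers the bound $|\nabla_\eta\mathcal L|^2\le2L_2(\mathcal L-\inf\mathcal L)$ used by Zhang et al. (2025).

The next lemma treats cyclic dependence.

**Lemma 1.** *Consider a polynomial profile with $\varrho\le2$.*

1. *Every nonzero $u\ge0$ has an index $i$ with $u_i>0$ and $D_i(u)\le2u_i$.*
2. *$\Delta^*=\infty$.*
3. *If $\varrho<2$, there is a barrier of the form $G_i(t)=(1+2Lt)^{u_i}$. For a graph profile, there is one of the form $G_i(t)=e^{Ltu_i}$. In both cases $u$ depends only on the exponents.*

The algorithms also need a radius within which no block gradient changes much.

**Lemma 2.** *Let $f$ be partially $\kappa$-smooth. Suppose $\bar G,\bar L\ge1$ bound all $g_i$ and all $\kappa_i(g)$, respectively, on $\{f\le f^*+t+1\}$. Put $r=1/(8m\bar G^2\bar L)$. If $f(x)\le f^*+t$ and $\|y-x\|\le r$, then $f(y)\le f^*+t+1$ and $g(y)\le g(x)+\mathbf 1$.*

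The two lemmas are proved in Appendices A.2 and A.3.

### 3.2 Deterministic Setting

Theorem 1 bounds the curvature on a sublevel set, so block descent with a fixed step converges. That bound can be enormous. For polynomial profiles we now replace it by its squared logarithm and remove it from the leading term.

Assume $\varrho\le2$. Passing from $f$ to $Lf(\cdot/L)$ preserves gradient norms, turns $L$ into 1 and turns the gap into $L\Delta$. We describe the method for $L=1$.

Let $\bar G=2^n\ge2$ bound the entries of a barrier at time $\Delta+1$. Take $r$ from Lemma 2 with $t=\Delta$ and $\bar L=\bar G^p$. Construct *caps* $c^0\ge c^1\ge\dots\ge c^K$, starting from $c^0=\bar G\mathbf 1$. If $c^k\ne\mathbf 1$, Lemma 1 applied to $u=\log_2c^k$ gives an index $i_k$ with

$$c^k_{i_k}\ge2,\qquad\kappa_{i_k}(c^k)\le(c^k_{i_k})^2. \tag{6}$$

Halve this entry to obtain $c^{k+1}$. The process ends at $c^K=\mathbf 1$, where $K=mn$. The *rank* of $x$ is the largest $k$ with $g(x)\le c^k$.

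---

**Algorithm 1** Capped block descent

Start at $x=0$. While $\|\nabla f(x)\|>\epsilon$:

1. Let $k$ be the rank of $x$. Take $i=i_k$ if $k<K$, and $i\in\arg\max_jg_j(x)$ otherwise.
2. Set $\beta=2^p\kappa_i(c^k)$, $\ x(t)=x-t\nabla_if(x)/\beta$, and
$$\zeta(t)=f(x(t))-f(x)+\frac{g_i(x)^2}{\beta}\Big(t-\frac{t^2}2\Big).$$
3. (*Success.*) If $\zeta(1)\le0$, move to $x(1)$.
4. (*Failure.*) Otherwise, call $t$ *good* if $\zeta(t)\le0$ and $\zeta'(t)\le0$. Bisect $[t_-,t_+]=[0,1]$, keeping $t_-$ good and $t_+$ not good, until $\|x(t_+)-x(t_-)\|\le r$. Move to $x(t_-)$.

---

**Theorem 2.** *(a) For any profile and any $\Delta<\Delta^*$, we have $\mathsf Q(\kappa,\Delta,\epsilon)\le1+C_{\kappa,\Delta}\,\epsilon^{-2}$.*

*(b) For a polynomial profile with $\varrho\le2$ and for $\epsilon\le1$, Algorithm 1 finds an $\epsilon$-stationary point with*

$$\mathcal O\Big(1+\frac{L\Delta}{\epsilon^2}+L\Delta\log^2\bar G\Big)$$

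*queries. The implied constant depends only on $m$ and the exponents, and $\bar G$ depends only on these and $L\Delta$. One can take $\log\bar G=\mathcal O(\log(2+L\Delta))$ if $\varrho<2$, and $\log\bar G=\mathcal O(1+L\Delta)$ for a graph profile.*

See Appendix A.4. The main idea is that a failed step exposes a point with a larger gradient, and hence a smaller rank. A bounded number of failures therefore leads to a decrease that does not depend on $\epsilon$.

The class in (b) contains all $L$-smooth functions with gap at most $\Delta$. On these, randomized algorithms need $\Omega(L\Delta\epsilon^{-2})$ queries (Carmon et al., 2020). Hence $\mathsf Q=\Theta(L\Delta\epsilon^{-2})$ for small $\epsilon$.

### 3.3 Stochastic Setting

**Assumption 1** (Gradient-dependent noise). *At $x$, the oracle returns an independent unbiased estimate $\hat v$ of $\nabla f(x)$ with $\mathbb E\|\hat v-\nabla f(x)\|^2\le\sigma(g(x))^2$. Here $\sigma:[0,\infty)^m\to(0,\infty)$ is any function that is nondecreasing in each argument.*

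The affine and partially affine variance conditions are special cases. Put $\sigma_0=\sigma(\mathbf 1)$ and $\kappa_0=\max_i\kappa_i(2\cdot\mathbf 1)$. Take $r$ from Lemma 2 with $t=16\Delta$, using the bounds of Theorem 1.

---

**Algorithm 2** Clipped block SGD

Start at $x^0=0$. For $t=0,\dots,T-1$:

1. Draw $\hat v$ at $x^t$, and independently draw a uniformly random block $i$.
2. Set $x^{t+1}=x^t-\min(\alpha,r/\|\hat v_i\|)\,\hat v_i$.

Output one of $x^0,\dots,x^{T-1}$ uniformly at random.

---

**Theorem 3.** *Let $\Delta^*=\infty$, let $f$ be partially $\kappa$-smooth with $f(0)-f^*\le\Delta$, and let Assumption 1 hold. There is $\epsilon_0=\epsilon_0(\kappa,\sigma,\Delta)>0$ such that, for $\epsilon\le\epsilon_0$, Algorithm 2 with*

$$\alpha=\frac{\epsilon^2}{64\kappa_0\sigma_0^2},\qquad T=\Big\lfloor\frac{2048\,m\kappa_0\sigma_0^2\Delta}{\epsilon^4}\Big\rfloor$$

*outputs an $\epsilon$-stationary point with probability at least $5/8$.*

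See Appendix A.5. The growth of $\kappa$ and $\sigma$ at large gradients affects only $r$ and $\epsilon_0$. The exponent 4 is optimal, since $\Omega(\epsilon^{-4})$ stochastic gradients are needed already for smooth functions with bounded variance (Arjevani et al., 2023).

### 3.4 Impossibility Results

**Theorem 4.** *In each of the following cases there is a finite $\Delta_0$ such that $\mathsf Q(\kappa,\Delta,\epsilon)=\infty$ for all $\Delta\ge\Delta_0$ and $\epsilon<1$.*

*(a) $\kappa$ is a polynomial profile with $\varrho>2$.*

*(b) $\kappa(g)=(1+\|g\|)^\gamma\,\tilde\kappa(g)$, where $\gamma>0$ and $\tilde\kappa$ is any profile with finite $\Delta^*$.*

Theorems 2(b) and 4(a) together give the dichotomy. For a single block, the extra power in (b) is unnecessary and the threshold is exact.

**Theorem 5.** *Let $m=1$ and $\epsilon<1$, and let $\Delta^*$ be the integral (5).*

*(a) For every profile, $\mathsf Q(\kappa,\Delta,\epsilon)$ is finite if $\Delta<\Delta^*$ and infinite if $\Delta>\Delta^*$.*

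*(b) Let $\kappa(g)=L\max(1,g)^a$ with $a>2$. If $L\Delta$ exceeds a constant depending on $a$, the complexity remains infinite under the additional restriction $\|\nabla f(0)\|\le32$.*

The proofs are in Appendices A.6–A.9. For Theorem 4, we first build a bounded function out of nested slopes, where the gradient at each scale permits the curvature at the next. Its innermost region is affine and extremely steep. A zero-chain of any prescribed length fits in that region and hides all the slopes until it has been traversed. The dimension of the hard instance grows with the query budget.

## 4 Application to DRO with Deep Networks

Condition (2) was derived for globally Lipschitz and smooth losses, an assumption that deep networks generally violate. Consider

$$\ell(W,s)=h_s\big(W_n\,\varsigma(W_{n-1}\cdots\varsigma(W_1z_s))\big).$$

Assume the following.

- The inputs $z_s$ are uniformly bounded.
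- The activation $\varsigma$ is $C^2$, acts coordinatewise, and is bounded together with its first two derivatives.
- Each $h_s\ge0$ is $C^2$, and $h_s(0)$, $\nabla h_s$, $\nabla^2h_s$ are uniformly bounded.
- The divergence satisfies $\psi(1)=0$ and $\psi=\infty$ on $(-\infty,0)$, and $\psi^*$ is $M$-smooth.

Let $P_0$ be an empirical distribution and, for $\mu>0$, let

$$f(W,\eta)=\mathcal L(W,\eta)+\frac\mu2\sum_i\|W_i\|_F^2.$$

**Proposition 1.** *With blocks $W_1,\dots,W_n,\eta$, the function $f$ is bounded below and partially $\kappa$-smooth for a polynomial profile with $\varrho=0$. Its one-sample gradient satisfies Assumption 1. Neither $\kappa$ nor $\sigma$ depends on the size of the dataset.*

See Appendix A.10. Thus $\mathcal O(1+\Delta\epsilon^{-2}+\Delta\log^2(2+\Delta))$ full evaluations suffice for $\epsilon\le1$, and $\mathcal O(\Delta\epsilon^{-4})$ sample gradients suffice for small $\epsilon$. The constants depend on the architecture, on $\mu,\lambda,M$ and on the assumed bounds. The dependence on $\Delta$ is nearly linear at every depth.

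## 5 Conclusion

For polynomial growth, partially generalized smoothness is tractable for every gap exactly when the exponents have spectral radius at most 2. The DRO dual has radius 0, so its rates $\epsilon^{-2}$ and $\epsilon^{-4}$ do not rely on linear curvature growth or on affine variance.

Two questions remain open for several blocks. We do not know whether the small power in Theorem 4(b) can be removed. Also, the instances in Theorem 4 have large initial gradients, and we do not know whether Theorem 5(b) extends to every profile with $\varrho>2$.

## A Appendix

### A.1 Proof of Theorem 1

Normalize $f^*=0$. First assume that all inequalities in (4) are strict. We show that the closed set

$$V=\{x:\ f(x)\le t_0,\ \ g_i(x)\ge G_i(f(x))\text{ for some }i\}$$

is empty. Suppose $\bar x\in V$, and let $\omega=\frac12\min_iG_i(0)$. The coercive function $f(x)+\omega\|x-\bar x\|$ has a minimizer $y$ on $V$.

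Choose $i$ with $g_i(y)\ge G_i(f(y))$, with strict inequality if such an index exists. Set $y_s=y-s\nabla_if(y)/g_i(y)$. Since $G$ is increasing, $g_i(y)\ge2\omega$. Also $f(y_s)=f(y)-sg_i(y)+o(s)$. For small $s>0$, both $f$ and the penalized function are therefore strictly smaller at $y_s$ than at $y$. To reach a contradiction, it suffices to show $y_s\in V$.

If the inequality at $i$ is strict, this follows from continuity. Otherwise $g(y)\le G(f(y))$, with equality at $i$. Evaluating $G$ and $G'$ at $f(y)$, we have

$$g_i(y_s)\ge G_i-s\kappa_i(G)-o(s),\qquad G_i(f(y_s))=G_i-sG_iG_i'+o(s).$$

Strictness in (4) gives $y_s\in V$ for small $s$. Hence $V$ is empty.

For a general barrier and $\theta>1$, the map $t\mapsto G(\theta t)$ is a strict barrier on $[0,t_0/\theta]$. Apply the first part and let $\theta\downarrow1$. □

### A.2 Proof of Lemma 1

*Part 1.* Suppose the claim fails for $u$. The selection $\mathsf A$ whose rows attain $D_i(u)$ then satisfies $\mathsf Au\ge\nu u$ for some $\nu>2$. Its spectral radius is at least $\nu$, a contradiction.

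*An eigenvector.* Let $J$ be a set of vertices whose induced graph is strongly connected, allowing a single vertex. Apply Brouwer's theorem to $u\mapsto(u+D(u))/\|u+D(u)\|_1$ on the simplex of $\mathbb R^J$, with $D$ restricted to $J$. This gives a nonzero $u\ge0$ supported on $J$ and a number $\nu\ge0$ with

$$D_i(u)=\nu u_i\qquad(i\in J). \tag{7}$$

If $i\to j$ within $J$ and $u_j>0$, then $u_i>0$. So $u$ is positive on $J$. Moreover $\nu\le\varrho$, because $\nu$ is an eigenvalue of a principal submatrix of a selection.

*Part 2.* Solve (4) with equality from $G(0)=\mathbf 1$. Then $y=\log G$ is increasing and satisfies

$$y_i'=L\exp(D_i(y)-2y_i).$$

Suppose the solution blows up in finite time, and let $S$ be the set of unbounded coordinates. In the graph induced on $S$, choose a strongly connected component $J$ with no outgoing edge. Take $u$ from (7), and put $z=\max_{i\in J}y_i/u_i$.

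The coordinates outside $S$ are bounded. So at every maximizing index,

$$D_i(y)\le zD_i(u)+C\le2y_i+C,$$

and hence $y_i'\le Le^C$. The right derivative of $z$ is therefore bounded, which contradicts $J\subseteq S$.

*Part 3.* Let $\varrho<2$. Add a small positive number to all exponents, keeping the radius below 2. The graph becomes complete. Then (7) gives $u>0$ with $D_i(u)<2u_i$ for all $i$, for the original profile as well. Scale $u$ so that $2u_i-D_i(u)\ge1$. In particular $u_i\ge1/2$, and $G_i=(1+2Lt)^{u_i}$ satisfies

$$G_iG_i'=2Lu_i(1+2Lt)^{2u_i-1}\ge L(1+2Lt)^{D_i(u)}.$$

For a graph profile, weight each edge by half of its largest exponent. Let $u_i$ be the largest product of weights along a walk starting at $i$, including the empty walk. Every cycle has product at most 1, so $1\le u_i<\infty$ and $D_i(u)\le2u_i$. Then $G_i=e^{Ltu_i}$ satisfies (4). □

### A.3 Proof of Lemma 2

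On $\{f\le f^*+t+1\}$ we have $\|\nabla f\|\le\sqrt m\,\bar G$. This set therefore contains the ball of radius $1/(\sqrt m\,\bar G)$ about $x$.

Let $s=1/(2\sqrt m\,\bar G\bar L)$, and let $e$ be a unit vector in any one block. The points $x,y,x+se,y+se$ lie in that ball. By (3), for $z\in\{x,y\}$,

$$\Big|\langle\nabla f(z),e\rangle-\frac{f(z+se)-f(z)}s\Big|\le\frac{\bar Ls}2\le\frac14.$$

The two difference quotients differ by at most $2\sqrt m\,\bar Gr/s=1/2$. Hence $|\langle\nabla f(y)-\nabla f(x),e\rangle|\le1$. □

### A.4 Proof of Theorem 2

*(a)* Take a barrier on $[0,t_0]$ with $t_0>\Delta$, and let $\beta=\max_i\kappa_i(G(t_0))$. Repeatedly take a gradient step of size $1/\beta$ in the block with the largest gradient.

Along such a step, Theorem 1 and (3) apply until $f-f^*$ first reaches $t_0$. They show that $f$ stays at or below its starting value, so $t_0$ is never reached. While $\|\nabla f\|>\epsilon$, each step therefore decreases $f$ by at least $\epsilon^2/(2m\beta)$.

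*(b)* Take $L=1$. Both kinds of step end at a point with $\zeta\le0$, so $f$ never increases. By Theorem 1, every iterate has a rank.

A success decreases $f$ by at least $g_i(x)^2/(2\beta)$.

- At rank $k<K$ we have $g_i(x)>c_i^k/2\ge1$. By (6), the decrease is at least $2^{-p-3}$.
- At rank $K$ we have $\beta=2^p$. The decrease is at least $\epsilon^2/(2^{p+1}m)$.

We claim that a failure strictly decreases the rank. Otherwise $g(x(t_-))\le c^k$. Lemma 2 then gives $g(x(t))\le c^k+\mathbf 1\le2c^k$ for $t\in[t_-,t_+]$. Thus $\kappa_i(g)\le\beta$ on this segment, and $\zeta$ is concave on $[t_-,t_+]$. Since $t_-$ is good, so is $t_+$, a contradiction.

Every maximal run of failures therefore has length at most $K$ and ends at a rank below $K$. The gradient norm there exceeds $1\ge\epsilon$, so the run is followed by a success at a rank below $K$. There are at most $2^{p+3}\Delta$ such successes.

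Each failure costs at most $1+\lceil\log_2(\bar G/r)\rceil=\mathcal O(\log\bar G)$ queries, and $K=m\log_2\bar G$. Adding the at most $2^{p+1}m\Delta/\epsilon^2$ successes at rank $K$ proves the bound. The estimates of $\bar G$ follow from Lemma 1. □

### A.5 Proof of Theorem 3

Consider a step from $x$ to $x^+$, where $f(x)-f^*\le16\Delta$. By Lemma 2, inequality (3) applies with $\beta=\bar L$. It applies with $\beta=\kappa_0$ if $\|\nabla f(x)\|\le1$.

Clipping changes $\alpha\hat v_i$ by at most $\alpha^2\|\hat v_i\|^2/r$ and does not increase its norm. Hence

$$\mathbb Ef(x^+)\le f(x)-\frac\alpha m\|\nabla f(x)\|^2+\frac{\alpha^2}m\Big(\frac{\|\nabla f(x)\|}r+\frac\beta2\Big)\big(\|\nabla f(x)\|^2+\sigma(g(x))^2\big).$$

Let $\nu=\min(1,\sigma_0,r\kappa_0/2)$. If $\|\nabla f(x)\|\le\nu$, the last term is at most $2\alpha^2\kappa_0\sigma_0^2/m$. Otherwise it is at most $C\alpha^2/m$, where $C$ depends only on $\kappa,\sigma,\Delta$. Choose $\epsilon_0$ so that $\alpha\le\nu^2/(2C)$ and $T\ge1$. In both cases,

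$$\mathbb Ef(x^+)\le f(x)-\frac\alpha{2m}\|\nabla f(x)\|^2+\frac{2\alpha^2\kappa_0\sigma_0^2}m.$$

Let $\tau$ be the first time that $f(x^t)-f^*>16\Delta$. Our parameters satisfy $\Delta/2\le2T\alpha^2\kappa_0\sigma_0^2/m\le\Delta$. Summing up to $T\wedge\tau$ gives

$$\mathbb E\big[f(x^{T\wedge\tau})-f^*\big]+\frac\alpha{2m}\,\mathbb E\sum_{t<T\wedge\tau}\|\nabla f(x^t)\|^2\le2\Delta.$$

Thus $\mathbb P(\tau\le T)\le1/8$. For the random output index $t$,

$$\mathbb P\big(t<\tau,\ \|\nabla f(x^t)\|>\epsilon\big)\le\frac{4m\Delta}{\alpha T\epsilon^2}\le\frac{16\alpha\kappa_0\sigma_0^2}{\epsilon^2}=\frac14.$$

The total failure probability is at most $3/8$. □

### A.6 Chains and Random Rotations

Let $H$ be a function on $\prod_i\mathbb R^{n_i}$, where $n_i=0$ is allowed. Call $H$ *admissible* if:

- it is $C^2$, is bounded below and has bounded gradient;
- for each scalar coordinate $s$, we have $s\,\partial_sH\ge0$ whenever $|s|$ exceeds some fixed constant;
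- for some $\xi\in[1/2,1)$ and all $i$,
$$\|\nabla^2_{ii}H\|\le\xi\,\kappa_i(\xi g^H). \tag{8}$$

Suppose the coordinates are partitioned into *stages* $1,\dots,T+1$. For $\theta>0$, let $O_t$ be the open set on which all coordinates of stages $\ge t$ have absolute value below $\theta$. Call $H$ a *$T$-chain* if, for some $\theta$:

- on each $O_t$ with $t\le T$, the function $H$ does not depend on the stages after $t$;
- $\|\nabla H\|\ge2$ on $O_T$.

**Lemma 3.** *If $H$ is an admissible $T$-chain with $H(0)-\inf H\le\Delta$, then $\mathsf Q(\kappa,\Delta,\epsilon)\ge T$ for all $\epsilon<1$. The hard instances satisfy $\|\nabla f(0)\|=\|\nabla H(0)\|$.*

*Proof.* Let $\Gamma=2\sup\|\nabla H\|$, and let $R$ be large. By rescaling fixed smooth functions, choose:

- a radial 1-Lipschitz map $\pi$ on $\mathbb R^d$ that is the identity on the ball of radius $2R$, satisfies $\|\pi\|\le3R$, and has second derivative $\mathcal O(1/R)$;
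- a convex nondecreasing $q$ that vanishes on $[0,R]$, has slope $\Gamma$ on $[2R,\infty)$, and satisfies $q''=\mathcal O(\Gamma/R)$.

These bounds do not depend on $d$. Let $U_i\in\mathbb R^{d\times n_i}$ be independent and uniformly distributed among matrices with orthonormal columns. Define

$$f(x)=H(z)+\sum_iq(\|x_i\|),\qquad z_i=U_i^\top\pi(x_i).$$

Then $f(0)-f^*\le\Delta$, and the initial gradient norm is unchanged.

We first show that $g^f(x)\ge\xi g^H(z)$. Admissibility gives a constant $R_0$ with $\langle\nabla_iH(z),z_i\rangle\ge-R_0\|\nabla_iH(z)\|$. Put $v=U_i\nabla_iH(z)$.

- If $\|x_i\|\le R$, then $\nabla_if=v$.
- If $R\le\|x_i\|\le2R$, then $\nabla_if=v+q'x_i/\|x_i\|$. Therefore
$$\|\nabla_if\|^2\ge\|v\|^2-2q'\tfrac{R_0}R\|v\|+(q')^2\ge\big(1-\tfrac{R_0^2}{R^2}\big)\|v\|^2.$$
- If $\|x_i\|\ge2R$, then $\|\nabla_if\|\ge\Gamma-\|v\|\ge\|v\|$.

This proves the claim for large $R$. For large $R$ we also have

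$$\|\nabla^2_{ii}f\|\le\|\nabla^2_{ii}H\|+\mathcal O(\Gamma/R)\le\xi\kappa_i(g^f)+(1-\xi)\kappa_i(0)\le\kappa_i(g^f).$$

So $f$ is partially $\kappa$-smooth.

Now take an algorithm with $T-1$ queries, fix its random seed, and count its output as query $T$. Simulate it by answering query $t$ with the function obtained from $f$ by setting the stages of $z$ after $t$ to zero. The $t$-th simulated query then depends only on the columns of the $U_i$ that belong to stages before $t$.

Given those columns, each remaining column of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n_i$. By Chebyshev's inequality, the corresponding coordinate of $z$ has absolute value at least $\theta$ with probability at most $9R^2/(\theta^2(d-n_i))$. For large $d$, a union bound shows that, with probability at least $3/4$, query $t$ has $z\in O_t$ for every $t\le T$.

On this event, each simulated function agrees with $f$ near its query. The true and simulated runs therefore coincide, and the output has $\|\nabla f\|\ge2\xi\ge1$. Averaging over the seed gives a fixed $f$ on which the success probability is at most $1/4$. □

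### A.7 Planting a Chain in an Affine Region

Fix three smooth functions:

- $\chi$ is even, takes values in $[0,1]$, equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$.
- $\Psi$ is nondecreasing, equals 0 on $(-\infty,1]$, and equals 1 on $[2,\infty)$.
- $\Phi$ is nondecreasing with values in $[0,6]$. It has $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.

**Lemma 4.** *For each $T$ there is a constant $C_T$, depending only on $T$ and $m$, with the following property. Let $B$ be admissible, and let $S=\{i:n_i>0\}$ and $b=g^B(0)$. Suppose $b_i>0$ on $S$ and $\max_ib_i\ge4$. Suppose also that, for some $A>0$, the function $B$ is affine on $\{z:\|z_i\|\le A/b_i\text{ for }i\in S\}$ and*

$$C_T\,b_i^2/A\le\kappa_i(b/4)\qquad(i\in S). \tag{9}$$

*Then there is an admissible $T$-chain $H$ with $H(0)-\inf H\le B(0)-\inf B+A$.*

*Proof. Step 1: a chain in one block.* For $y\in\mathbb R^T$, with $y_0=2$, use the following variant of the chain of Carmon et al. (2020):

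$$Z(y)=\sum_{j=1}^T\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$

We have $|Z|\le6T$, and $\partial_jZ=0$ when $|y_j|\ge3$. If $|y_j|<1$ for all $j\ge t$, only the first $t$ summands remain.

Each summand is nonincreasing in each variable. If $|y_T|\le2$, the first $j\ge1$ with $|y_j|\le2$ has $|y_{j-1}|\ge2$, so $\partial_jZ\le-1$. Thus

$$|y_T|\le2\quad\Longrightarrow\quad\|\nabla Z(y)\|\ge1. \tag{10}$$

*Step 2: hiding a linear function.* Let block $i\in S$ consist of $(y_i,z_i)\in\mathbb R^T\times\mathbb R^{n_i}$. Put

$$l(z)=\sum_{i\in S}\langle\nabla_iB(0),z_i\rangle/b_i,\qquad R_1=24mT,\qquad r_1=1/(8\sqrt m).$$

Define $F=l+P$, where

$$P(y,z)=\chi\Big(\frac{\|z\|}{R_1}\Big)\sum_{i\in S}Z(y_i)-\chi\Big(\frac{\|z\|}{r_1}\Big)\,l(z)\prod_{i\in S}\chi(y_{i,T}). \tag{11}$$

Then $|P|\le R_1$, and $P=0$ when $\|z\|\ge2R_1$. The first two derivatives of $P$ are bounded in terms of $T$ and $m$ alone.

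We claim that $\|\nabla_iF\|\ge1/2$ everywhere, for every $i\in S$.

- Suppose $\|z\|\le2r_1$ and $|y_{j,T}|\le2$ for all $j\in S$. By (10), $\|\nabla_{y_i}F\|\ge1-2|l(z)|\ge1/2$.
- Otherwise the second term of (11) vanishes near the point. Then $\|\nabla_{z_i}F\|\ge1-12mT/R_1=1/2$.

Let stage $t\le T$ be $(y_{i,t})_{i\in S}$, and let stage $T+1$ be all of $z$. For small $\theta$, we have $F=\sum_iZ(y_i)$ on $O_T$. Hence $F$ does not depend on the stages after $t$ on $O_t$.

*Step 3: scaling.* With $\delta=A/(2R_1)$, set

$$H(y,z)=B(z)+\delta P\big((b_iy_i/\delta)_i,\ (b_iz_i/\delta)_i\big).$$

Outside the affine region, $H=B$. Inside it, $H$ equals $B(0)+\delta F$ at the scaled arguments. There $g^H\ge b/2$ and $\|\nabla_{ii}^2H\|\le\frac12C_Tb_i^2/A$ for a suitable $C_T$. So (9) implies (8).

The other admissibility conditions follow from those of $B$, because $P$ is constant in each coordinate once that coordinate is large. Step 2 and $\max_ib_i\ge4$ show that $H$ is a $T$-chain. Finally, $|H-B|\le A/2$ gives the bound on the gap. □

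### A.8 Proof of Theorem 4

Put $\Lambda=24m$.

**Lemma 5.** *Let $v^1\le v^2\le\cdots$ be an unbounded sequence of vectors that are positive on a set $S$ and zero elsewhere. Suppose that, for some constant $C$,*

$$(v_i^{k+1})^2\le C\Lambda^{-2k}\kappa_i(v^k)\qquad(i\in S,\ k\ge1). \tag{12}$$

*Then $\mathsf Q(\kappa,\Delta,\epsilon)=\infty$ for all sufficiently large $\Delta$ and all $\epsilon<1$.*

*Proof.* Let $\delta_k=\delta_0\Lambda^{-k}$, with $\delta_0$ chosen below, and let $w_{i,k}=\delta_k/(4v_i^k)$. Note that $w_{i,k+1}\le w_{i,k}/\Lambda$. For $i\in S$ take $z_i\in\mathbb R^K$, and write $z_{i,<k}$ for its first $k-1$ coordinates. Define

$$B(z)=\sum_{k=1}^K\delta_kW_k(z)\sum_{i\in S}\Phi\Big(\frac{z_{i,k}}{w_{i,k}}\Big),$$

where

$$W_1=1,\qquad W_k(z)=\prod_{i\in S}\chi\Big(\frac{\|z_{i,<k}\|}{w_{i,k-1}}\Big)\quad(k\ge2).$$

Then $0\le B\le\delta_0$ and $\nabla B$ is bounded. Also $\partial B/\partial z_{i,k}=0$ when $|z_{i,k}|>3w_{i,k}$.

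We verify (8) with $\xi=1/2$. Fix $z$, and let $k$ be the largest index with $z\in\operatorname{supp}W_k$. The summands after $k$ vanish near $z$.

If $k\ge2$, then $\|z_{i,<k}\|\le2w_{i,k-1}$ for all $i\in S$. So for each $j<k$ we have $W_j=1$ near $z$ and $|z_{i,j}|\le2w_{i,j}$. The summands before $k$ therefore have zero Hessian at $z$. Only summand $k$ contributes, and for a constant $C_m$ depending only on $m$,

$$\|\nabla^2_{ii}B(z)\|\le C_m\,(v_i^k)^2/\delta_k. \tag{13}$$

For $k\ge2$ and $i\in S$, we also have

$$\frac{\partial B}{\partial z_{i,k-1}}\ge\frac{\delta_{k-1}-12m\delta_k}{w_{i,k-1}}=2v_i^{k-1}.$$

Thus $g^B(z)/2\ge v^{k-1}$. By (12), the right side of (13) is at most

$$\frac{C_mC\Lambda^{2-k}}{\delta_0}\,\kappa_i\big(g^B(z)/2\big).$$

For $k=1$, it equals $C_m\Lambda(v_i^1)^2/\delta_0$, which we compare with $\kappa_i(0)$. One large $\delta_0$, independent of $K$, gives (8) in both cases. So $B$ is admissible.

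The function $B$ is affine on $\{\|z_i\|\le w_{i,K}\}$, with slopes satisfying $4v_i^K\le b_i\le4\sqrt K\,v_i^K$. We may therefore take $A=\delta_K$ in Lemma 4. By (12), for $K\ge2$,

$$b_i^2/A\le\frac{16CK\Lambda^{2-K}}{\delta_0}\,\kappa_i(b/4).$$

For any given $T$, a large $K$ gives both (9) and $\max_ib_i\ge4$. Lemmas 3 and 4 then yield $\mathsf Q(\kappa,2\delta_0,\epsilon)\ge T$. Since $T$ is arbitrary, the complexity is infinite. □

*Proof of Theorem 4(a).* A selection with spectral radius $\varrho$ has a nonnegative eigenvector $u\ne0$ for this eigenvalue. Hence $D_i(u)\ge\varrho u_i$. Let $S$ be the support of $u$, and scale $u$ so that $e^{(\varrho-2)u_i}\ge\Lambda^2$ on $S$. Put $v_i^k=e^{ku_i}$ on $S$. Then

$$(v_i^{k+1})^2=e^{2u_i}e^{2ku_i}\le e^{2u_i}\Lambda^{-2k}e^{k\varrho u_i}\le\frac{e^{2u_i}}L\Lambda^{-2k}\kappa_i(v^k),$$

which is (12). □

*Proof of Theorem 4(b).* Let $G$ be a non-extendable solution of $G_iG_i'=\tilde\kappa_i(G)$ with $G(0)=\mathbf 1$. It exists by Peano's theorem. Its lifespan $t^*$ is finite, so $G$ is increasing and unbounded. By monotonicity,

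$$G_i(t)^2\le1+2t^*\tilde\kappa_i(G(t))\le C\tilde\kappa_i(G(t)).$$

Let $R=\Lambda^{2m/\gamma}$ and $v^1=\mathbf 1$. Let $v^{k+1}$ be the value of $G$ at the first time that some coordinate reaches $R$ times its value in $v^k$. Then $v^{k+1}\le Rv^k$ and $\prod_iv_i^k\ge R^{k-1}$. Hence $\|v^k\|^\gamma\ge\Lambda^{2(k-1)}$, and

$$(v_i^{k+1})^2\le CR^2\tilde\kappa_i(v^k)\le CR^2\Lambda^{2-2k}\kappa_i(v^k).$$

This is (12) with $S=\{1,\dots,m\}$. □

### A.9 Proof of Theorem 5

*(a)* Finiteness is Theorem 2(a). Now let $\Delta>\Delta^*$. Choose $\xi\in[1/2,1)$ and $A>0$ with $\xi^{-3}\Delta^*+3A\le\Delta$.

For $b\ge4$, the solution of $v'=-\xi\kappa(\xi v)$ with $v(0)=b$ reaches zero in finite time. The integral of $v$ up to that time is

$$\int_0^b\frac{s\,ds}{\xi\kappa(\xi s)}\le\xi^{-3}\Delta^*.$$

Define an even function $B'$ that equals $b$ on $[0,A/b]$, then follows $v$, and then stays at zero. Remove its corners by a $C^1$ change of time with speed in $[0,1]$, where the speed differs from 1 only on short intervals at the two ends. This preserves $|B''|\le\xi\kappa(\xi B')$ and increases the integral by an arbitrarily small amount.

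Its antiderivative $B$ is admissible, is affine on $[-A/b,A/b]$, and satisfies $B(0)-\inf B\le\xi^{-3}\Delta^*+2A$. Since (5) converges,

$$\frac{3s^2}{8\kappa(s)}\le\int_{s/2}^s\frac{t\,dt}{\kappa(t)}\longrightarrow0\qquad(s\to\infty).$$

So for every $T$, condition (9) holds when $b$ is large. Lemmas 3 and 4 finish the proof.

*(b)* The change $f\mapsto cf(\cdot/c)$ preserves gradient norms and the product $L\Delta$. It therefore suffices to treat one value of $L$.

Fix $T\ge2$. Let $F(y,z)=z+P(y,z)$ be the function of (11) for one block and scalar $z$. Recall that $\|\nabla F\|\ge1/2$. Also, $F=z$ near every point where $|F|>3R_1$. We attach to $F$ an entrance that starts with a moderate slope.

Let $\varphi$ be smooth and convex, with $\varphi(t)=|t|$ for $|t|\ge1$. Put

$$\operatorname{smax}(u,v)=\tfrac12\big(u+v+\varphi(u-v)\big).$$

This function is at least $\max(u,v)$, and its partial derivatives are nonnegative and sum to 1. Its value is within 1 of each argument on which it locally depends. Define

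$$E(s,y,z)=\sinh\operatorname{smax}\big(\operatorname{arsinh}s,\ \operatorname{arsinh}F(y,z)\big).$$

The function $\cosh$ changes by a factor of at most $e$ over a unit interval. Differentiation therefore gives

$$\tfrac18\le\|\nabla E\|\le C,\qquad\|\nabla^2E\|\le\frac C{1+|E|}. \tag{14}$$

Here $C$ may depend on $T$ in a region $\{|E|\le R_T\}$. Elsewhere it is absolute, because there either $F=z$ locally or $E$ does not depend on $F$.

Choose $\beta$ with $1/(a-1)<\beta<1$. For small $w>0$, set

$$H=\Omega(\tau),\qquad\tau=wE\Big(\frac{s+1}w,\frac yw,\frac zw\Big),\qquad\Omega'(t)=16\,\Psi(t+3)\big(1+(t^2+w^2)^{-\beta/2}\big).$$

Write $h=(\tau^2+w^2)^{1/2}$. By (14),

$$\|\nabla^2H\|\le C(1+h^{-1-\beta}),\qquad\|\nabla H\|\ge2(1+h^{-\beta})\quad\text{if }\tau\ge-1.$$

Consequently $\kappa(\|\nabla H\|/2)\ge L\max(1,h^{-a\beta})$ everywhere.

We have $a\beta>1+\beta$. Where $C$ is absolute, (8) thus holds with $\xi=1/2$ and a fixed $L$. In the remaining region $h\le(R_T+1)w$, so (8) holds there as well once $w$ is small.

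The function $H$ is bounded below and has bounded gradient. Its derivative in a large coordinate of $y$ is zero. Its derivatives in $s$ and $z$ are nonnegative when the respective coordinate is large and positive. They vanish when that coordinate is very negative, since then either $E$ does not depend on it or $\tau\le-2$. So $H$ is admissible.

Add $s$ to stage 1. The required independence on each $O_t$ is inherited from $F$. On $O_T$ we have $E\ge F\ge-R_1$. For small $w$, this gives $\tau\ge-1$ and $\|\nabla H\|\ge2$. Hence $H$ is a $T$-chain.

Finally, for small $w$ we have $\tau=s+1$ near the origin. Therefore

$$\|\nabla H(0)\|=\Omega'(1)\le32,\qquad H(0)-\inf H\le16\int_{-2}^1(1+|t|^{-\beta})\,dt.$$

Both bounds are independent of $T$, so Lemma 3 completes the proof. □

### A.10 Proof of Proposition 1

Since $\psi^*(t)\ge t$, we have $f\ge\mathbb E\ell\ge0$. Let $w=(\psi^*)'((\ell-\eta)/\lambda)$, which is nonnegative. From $\partial_\eta f=1-\mathbb Ew$ we get $\mathbb Ew\le1+g_\eta$. The curvature in $\eta$ is at most $M/\lambda$.

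Put $\Pi_i=\prod_{j>i}(1+\|W_j\|_F)$. The input of every layer is bounded, so the chain rule gives

$$\|\nabla_i\ell\|\le C\Pi_i,\qquad\|\nabla_{ii}^2\ell\|\le C\Pi_i^2.$$

We have $\nabla_if=\mathbb E[w\nabla_i\ell]+\mu W_i$. The curvature in $W_i$ is therefore at most $\mu+C(1+g_\eta)\Pi_i^2$, and

$$\mu\|W_i\|_F\le g_i+C(1+g_\eta)\Pi_i.$$

By backward induction from $\Pi_n=1$, each $\Pi_i$ is bounded by a polynomial in $g_{i+1},\dots,g_n,g_\eta$. We may thus choose a polynomial profile in which every selection is strictly upper triangular. Then $\varrho=0$.

For the noise, $0\le\ell\le C(1+\|W_n\|_F)$. Since $(\psi^*)'$ is $M$-Lipschitz,

$$w\le\mathbb Ew+C(1+\|W_n\|_F).$$

Every sample gradient is therefore bounded by a polynomial in $g$, which gives Assumption 1. None of the constants involves the number of samples. □
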